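# The price of ℓ₁ weight constraints in Lipschitz neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product of the ℓ₁ operator norms of the weight matrices certifies the Lipschitz constant of a network with sorting activations. Nolte, Kitouni and Williams left open whether networks certified in this way approximate all 1-Lipschitz functions, and their experiments suggested that they do. We show that in dimension $d$ the certificate loses a factor between $\sqrt d/8$ and $\sqrt d$, however deep and wide the networks are. On a finite data set the optimal certificate is exactly the value of a linear program over symmetric submodular functions. For ℓₚ constraints we bound the loss by $d^{|1/p-1/2|}$, and we prove that universality also fails for all $p>1$ sufficiently close to 1.

## 1. Introduction

Robustness certificates, Wasserstein critics and provably monotone models all need networks with a known Lipschitz constant. The usual approach is to take nonexpansive activations and bound the product of the ℓₚ operator norms of the weight matrices [4]. This restricts the representation of a function as well as its Lipschitz constant, so expressive power may be lost. For example, ReLU networks with ℓ∞ constraints cannot approximate the absolute value [6].

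In 2019 Anil, Lucas and Grosse [1] introduced the GroupSort activation. They proved universality when all hidden layers are measured in ℓ∞, and asked about the spectral norm. Neumayer et al. [12] considered general ℓₚ constraints and noted that no results on this question were known for other norms. The spectral case was settled affirmatively in 2026 by Goujon [5] and by Murari, Furuya and Schönlieb [11].

The remaining easily computed case is $p=1$. It underlies the Lipschitz monotonic networks of Kitouni, Nolte and Williams [7, 13], which are used for real-time data selection at the LHCb experiment. In the section on limitations of [13], the authors point out that universality under ℓ₁ constraints is unproved, and report that their experiments support it.

We show that it fails by an unbounded factor, and we determine this factor up to a constant. Approximating all 1-Lipschitz functions of $d$ variables requires a product of norms of order $\sqrt d$, and this order suffices. With a product $o(\sqrt d)$, there is a target on which no network is asymptotically better than a constant. To our knowledge, no bound on this factor has been published for any $p\notin\{2,\infty\}$.

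Several ingredients come from earlier work. Submodular complexity measures were studied by Razborov [14] and applied to comparator circuits in [15]. Our linear program is a version, for real-valued networks, of the duality of Robere and Zuiddam [16], and we use their idea of a catalyst. The dimension count behind the lower bound goes back to Smolensky [17]. The upper bound uses contraction of simplices [3] and two-point symmetrization [2].

Section 2 contains the statements. In Section 3 we introduce quantities that no layer can increase and derive the linear program. Section 4 proves the lower bound for $p=1$, Section 5 proves the upper bounds, and Section 6 treats exponents close to 1.

## 2. Statements of the main theorems

A *sorting layer* partitions the coordinates of a vector into groups and sorts each group. A *network* is a map
$$F=L_n\circ\Sigma_{n-1}\circ L_{n-1}\circ\cdots\circ\Sigma_1\circ L_1,\qquad L_j(x)=W_jx+c_j,$$
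where the $\Sigma_j$ are sorting layers. Depth, widths, biases and group sizes are arbitrary. Unless stated otherwise, the output is scalar. The **budget** of this representation is
$$\beta_p(F):=\prod_{j=1}^n\|W_j\|_{\ell_p\to\ell_p}.$$
It bounds the Lipschitz constant of $F$ with respect to $\|\cdot\|_p$.

Let $\kappa_p(d)$ be the infimum of all $K$ such that every $f:[0,1]^d\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|_p$ is a uniform limit of networks with $\beta_p\le K$. Then $\kappa_p(d)\geq1$, and $\kappa_p$ is nondecreasing in $d$. Universality means $\kappa_p(d)=1$, which is known for $p=2$ and $p=\infty$.

Our constructions use groups of size at most two. On a bounded domain a group can be padded with very negative constants. All results therefore also hold for any prescribed group size of at least two.

**Theorem 1.** *For every $d$,*
$$\frac{\sqrt d}{8}\le\kappa_1(d)\le\sqrt d,$$
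*and $\kappa_1(d)\ge 8/7$ for $d\ge7$. Moreover, for $d\ge72$ there is a function $f:[0,1]^d\to[0,d/4]$, 1-Lipschitz for $\|\cdot\|_1$, such that every network $F$ satisfies*
$$\|F-f\|_\infty\ge\frac d8-\beta_1(F)\sqrt d. \tag{2.1}$$

For comparison, the constant function $d/8$ has error at most $d/8$.

**Example 1.** Map $z\in\mathbb F_2^3$ to the vector in $\{0,1\}^7$ of its seven nontrivial parities. The eight images are at mutual ℓ₁ distance 4. Label an image 4 if $z$ has at most one nonzero coordinate, and 0 otherwise. These labels are 1-Lipschitz. By Proposition 3 below, the two class means of a network with $\beta_1\le1$ differ by at most $7/2$.

For a finite set $P$, let $\mathcal H(P)$ be the cone of functions $h:2^P\to\mathbb R$ satisfying
$$h(\emptyset)=0,\qquad h(X)=h(P\setminus X),\qquad h(X\cap Y)+h(X\cup Y)\le h(X)+h(Y).$$
Taking $Y=P\setminus X$ shows that $h\ge0$. For $u\in\mathbb R^P$ put
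$$\hat h(u):=\int_{\mathbb R}h(\{u>t\})\,dt.$$
This expression is linear in $h$. We describe a data set by a map $\xi:P\to\mathbb R^d$, with coordinates $\xi_1,\dots,\xi_d\in\mathbb R^P$.

**Theorem 2.** *Let $\xi$ be injective and let $f\in\mathbb R^P$. The infimum of $\beta_1(F)$ over all networks with $F\circ\xi=f$ equals the optimal value of the linear program*
$$\max\Big\{\hat h(f)\;:\;h\in\mathcal H(P),\ \ \sum_{k=1}^d\hat h(\xi_k)\le1\Big\}. \tag{2.2}$$

For other exponents we obtain the following.

**Theorem 3.**

1. *For $1\le p<\infty$ and every $d$, we have $\kappa_p(d)\le d^{|1/p-1/2|}$. If $p\le2$, every function on $[0,1]^d$ that is 1-Lipschitz for the Euclidean norm is a uniform limit of networks with $\beta_p\le1$.*
2. *There is an absolute constant $p_0>1$ such that $\kappa_p(d)>1$ whenever $1\le p<p_0$ and $d\ge7$.*

**Remark 1.** The monotonic networks of [13] have the form $G(x)=F(x)+\lambda\sum_k x_k$ with $\beta_1(F)\le\lambda$. For $f$ as in (2.1), the function $\varphi=\frac12(f+\sum_k x_k)$ is nondecreasing and 1-Lipschitz. Universality would allow it to be approximated with $\lambda=1/2$. However, $2G-\sum_k x_k$ has a representation with budget at most $2\lambda+|2\lambda-1|$ (see Section 3.2). So (2.1) forces $\lambda\ge\sqrt d/32$. The mixed-norm constraint of [1], also discussed in [13], does not suffer this loss.

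## 3. Towards the proofs of the lower bounds

Evaluated on the data, a neuron is a vector in $\mathbb R^P$. In this section we assign costs to such vectors so that a layer of norm at most one cannot increase the total cost.

### 3.1. Energies

A continuous function $E:\mathbb R^P\to[0,\infty)$ is a *$p$-energy* if it has the following properties.

- **(E1)** $E(\lambda u+c\mathbf 1)=|\lambda|^pE(u)$ for all $\lambda,c\in\mathbb R$.
- **(E2)** $E(u\wedge v)+E(u\vee v)\le E(u)+E(v)$.
- **(E3)** $\sum_iE\big(\sum_jW_{ij}u_j\big)\le\|W\|_{\ell_p\to\ell_p}^p\sum_jE(u_j)$ for every matrix $W$ and all $u_j\in\mathbb R^P$.

**Proposition 1.** *Every $p$-energy $E$ and every network $F$ satisfy*
$$E(F\circ\xi)\le\beta_p(F)^p\sum_{k=1}^dE(\xi_k).$$

*Proof.* Consider the sum of $E$ over the neurons of a layer. By (E1) and (E3), the map $L_j$ multiplies it by at most $\|W_j\|^p$. A sorting layer is a fixed sequence of exchanges $(u,v)\mapsto(u\vee v,u\wedge v)$, so by (E2) it does not increase the sum. ∎

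**Proposition 2.** *If $h\in\mathcal H(P)$, then $\hat h$ is a 1-energy.*

*Proof.* Property (E1) follows from the definition and the symmetry of $h$. The level sets of $u\wedge v$ and $u\vee v$ are the intersections and unions of those of $u$ and $v$, which gives (E2). The function $\hat h$ is the Lovász extension of $h$, and the Lovász extension of a submodular function is convex [9]. Hence $\hat h$ is a seminorm. Since $\|W\|_{\ell_1\to\ell_1}=\max_j\sum_i|W_{ij}|$, property (E3) follows from the triangle inequality. ∎

**Remark 2.** Write $u=c+\sum_jg_j\mathbf 1_{X_j}$, where the $X_j$ are the level sets of $u$ and $g_j>0$. If $\phi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\phi\circ u=c'+\sum_jg_j'\mathbf 1_{X_j}$ with $|g'_j|\le g_j$. Thus $\hat h(\phi\circ u)\le\hat h(u)$. Our lower bounds for $p=1$ therefore remain valid when arbitrary 1-Lipschitz scalar activations are allowed in addition to sorting.

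### 3.2. The dual of (2.2) and the proof of Theorem 2

Networks can be run in parallel with a budget $\beta_1$ at most the sum of their budgets. To see this, use positive homogeneity to give all matrices after the first norm at most one, pad with identity layers, and stack the networks.

Introduce a symbol $[X]$ for each $X\subseteq P$, subject to $[X]=[P\setminus X]$ and $[\emptyset]=0$. Put $[u]:=\int[\{u>t\}]\,dt$. A *stock* is a combination $\sum c_X[X]$ with $c_X\geq0$. A layer *holds* this stock if its neurons include the vectors $c_X\mathbf 1_X$.

Affine maps of norm one can split a neuron $u$ into $\lambda u$ and $(1-\lambda)u$ for $0\le\lambda\le1$. They can also add neurons, replace $u$ by $c-u$, and create constants. Hence the following operations cost no budget.

- A neuron $u$ can be converted into the stock $[u]$, by sorting it successively against the constants that occur among its values.
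- The stock $[u]$ can be added up to give $u$.
- The stock $\lambda[X]+\lambda[Y]$ can be sorted into $\lambda[X\cap Y]+\lambda[X\cup Y]$.

**Claim.** For every $\varepsilon>0$ there are $\gamma>0$ and a network of budget at most $\varepsilon$ that holds an amount $\gamma$ of every symbol.

*Proof of the Claim.* Take a linear form that is injective on $\xi(P)$. The indicators of its level sets span $\mathbb R^P$. So every vector in $\mathbb R^P$ is computed with some finite budget. Compute all indicators in parallel and scale down. ∎

*Proof of Theorem 2.* By Propositions 1 and 2, the value $K$ of (2.2) is a lower bound for the budget. In particular, it is finite.

By homogeneity, $\hat h(f)\le K\sum_k\hat h(\xi_k)$ for all $h\in\mathcal H(P)$. Farkas' lemma gives numbers $y_{XY}\ge0$ with
$$K\sum_k[\xi_k]-[f]=\sum_{X,Y}y_{XY}\big([X]+[Y]-[X\cap Y]-[X\cup Y]\big).$$
With budget $K+\varepsilon$, produce the stock $K\sum_k[\xi_k]$ together with the reserve from the Claim. Choose a positive integer $M\geq2\sum y_{XY}/\gamma$. In each of $M$ rounds, sort an amount $y_{XY}/M$ of every pair $X,Y$.

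After $j$ rounds we hold the reserve together with
$$\Big(1-\frac jM\Big)K\sum_k[\xi_k]+\frac jM[f].$$
A round needs at most $\gamma$ of any symbol, so the next round is always possible. After $M$ rounds we hold $[f]$, and we output $f$. ∎

## 4. Final step in the proof of the lower bounds in Theorem 1

We now construct a good feasible point of (2.2). Let $m=2k+1$ with $k\geq1$, and let $P=\mathbb F_2^m$. Let $A$ be the set of points of Hamming weight at most $k$, and let $B=P\setminus A$. Then $|A|=|B|=4^k$.

**Proposition 3.** *Let $\xi_1,\dots,\xi_d$ be linear forms on $\mathbb F_2^m$, regarded as functions with values in $\{0,1\}\subset\mathbb R$. Every network $F$ satisfies*
$$\frac1{|A|}\sum_{a\in A}F(\xi(a))-\frac1{|B|}\sum_{b\in B}F(\xi(b))\le\beta_1(F)\,d\,\frac{\binom{2k}{k}}{4^k}. \tag{4.1}$$

*Proof.* For $X\subseteq P$, let $r(X)$ be the dimension of the space of restrictions to $X$ of polynomials over $\mathbb F_2$ of degree at most $k$. This is the rank of a set of columns of the evaluation matrix, so $r$ is submodular. It is invariant under invertible affine maps of $P$, and $r(P)=\sum_{j\le k}\binom mj=4^k$. Therefore
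$$h(X):=r(X)+r(P\setminus X)-4^k$$
belongs to $\mathcal H(P)$.

**Claim 1.** $\hat h(\xi_j)\le\binom{2k}{k}$ for every $j$.

*Proof of Claim 1.* This is trivial if $\xi_j=0$. Otherwise $\{\xi_j=0\}$ and $\{\xi_j=1\}$ are affine copies of $\mathbb F_2^{2k}$. Each has rank
$$\sum_{i\le k}\binom{2k}i=\frac12\Big(4^k+\binom{2k}k\Big),$$
and the claim follows. ∎

**Claim 2.** $\hat h(u)\ge\sum_{a\in A}u_a-\sum_{b\in B}u_b$ for every $u\in\mathbb R^P$.

*Proof of Claim 2.* The monomial $\prod_{i\in I}z_i$ equals 1 at the point with support $J$ exactly when $I\subseteq J$. The evaluation matrix on $A$ is thus unitriangular, so the columns indexed by $A$ are independent. The same holds for the translate $B=A+(1,\dots,1)$. Hence
$$h(X)\ge|X\cap A|+|B\setminus X|-4^k=|X\cap A|-|X\cap B|.$$
Integrate this inequality over the level sets of $u$. ∎

The two claims and Propositions 1 and 2 give (4.1). ∎

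Now let $\xi$ encode a binary linear code of length $d$, dimension $2k+1$ and minimum distance at least $D$. The function
$$f(x)=\min\{D,\ \operatorname{dist}_1(x,\xi(B))\}$$
is 1-Lipschitz. It equals $D$ on $\xi(A)$ and 0 on $\xi(B)$. By (4.1),
$$2\|F-f\|_\infty\ge D-\beta_1(F)\,d\,4^{-k}\binom{2k}k. \tag{4.2}$$

The code of Example 1 has $(d,k,D)=(7,1,4)$. This gives $\kappa_1(7)\ge8/7$.

By the Gilbert–Varshamov bound [10], for every $d$ there is a binary linear code of minimum distance greater than $d/4$ and dimension at least $(1-H_2(1/4))d>0.188d$. Here $H_2$ is the binary entropy. Passing to a subcode of odd dimension, we get $k\ge0.094d-1$, which is at least $0.08d$ for $d\ge72$. Then
$$4^{-k}\binom{2k}k\le\frac1{\sqrt{\pi k}}\le\frac2{\sqrt d}.$$
So (4.2) with $D=d/4$ proves (2.1), and hence $\kappa_1(d)\ge\sqrt d/8$ for $d\ge72$. For $d<72$ this last inequality follows from $\kappa_1\ge1$ and $\kappa_1(7)\ge8/7$.

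## 5. Final step in the proof of the upper bounds

In this section we prove Theorem 3(1), which contains the upper bound of Theorem 1. A *fold* of $\mathbb R^n$ fixes one side of an affine hyperplane and reflects the other side onto it. We first interpolate by folds. We then show that sorting simulates folds without loss in every ℓₚ.

**Proposition 4.** *Let $N\ge3$, let $n\ge N$, and let $z_i\in\mathbb R^n$ and $t_i\in\mathbb R$, $i=1,\dots,N$, satisfy $|t_i-t_j|<\|z_i-z_j\|_2$ for $i\neq j$. There are a finite composition $G$ of folds and an affine function $\ell$ with $\|\nabla\ell\|_2\le1$ such that $\ell(G(z_i))=t_i$ for all $i$.*

*Proof.* We use two claims.

**Claim 1.** Folds that move the points arbitrarily little can make them affinely independent.

*Proof of Claim 1.* Suppose that $\sum\lambda_iz_i=0$ and $\sum\lambda_i=0$ with $\lambda\ne0$. Let $H$ be the affine hull of the points. Choose the origin in $H$ and a unit vector $e\in H$ so that $\langle e,z_i\rangle<0$ for exactly one $i$ in the support of $\lambda$. Take a unit vector $e'\perp H$, and put $w=e\sin\theta+e'\cos\theta$ with $\theta>0$ small.

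Folding across $w^\perp$ maps $z_i$ to
$$z_i+2\sin\theta\,\max\{0,-\langle e,z_i\rangle\}\,w.$$
The old points are the projections of the new ones to $H$ along $w$, so no new affine dependence appears. The $e'$-coordinate shows that $\lambda$ is no longer a dependence. Repeating this at most $N$ times proves the claim. ∎

Let $\mathcal D$ be the set of vectors of squared distances of affinely independent $N$-tuples. It is linearly isomorphic to the cone of positive definite Gram matrices, so it is open and convex.

**Claim 2.** Suppose that $D,D'\in\mathcal D$ differ in one entry only, and that this entry is smaller in $D'$. Then one fold turns any realization of $D$ into a realization of $D'$.

*Proof of Claim 2.* Let the entry be $D_{12}$, and let $L$ be the affine hull of $z_3,\dots,z_N$. The other entries determine the projections of $z_1,z_2$ to $L$ and their distances $r_1,r_2>0$ from $L$. Hence
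$$D_{12}=\text{const}-2r_1r_2\cos\phi,$$
where $\phi\in(0,\pi)$ is the angle between the components of $z_1$ and $z_2$ normal to $L$. The vector $D'$ corresponds to an angle $\phi'\in(0,\phi)$.

In the plane of these two components, put $z_1$ at angle 0 and $z_2$ at angle $\phi$. Fold this plane across the line at angle $(\phi+\phi')/2$, leaving the orthogonal directions unchanged. This fixes $L$ and $z_1$, and moves $z_2$ to angle $\phi'$. ∎

Apply Claim 1, keeping the strict inequalities. For small $\eta>0$, the points $y_i=(t_i,\eta e_i)\in\mathbb R^{1+N}$ are affinely independent and have smaller mutual distances than the $z_i$. The segment between the two vectors of squared distances is a compact subset of $\mathcal D$. We can therefore follow it within $\mathcal D$ by finitely many small decreases of single entries.

By Claim 2, folds take the $z_i$ to an isometric copy of the $y_i$. For $\ell$, take the orthogonal projection to the affine hull of this copy, followed by the isometry and the first coordinate. ∎

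*Proof of Theorem 3(1).* Fix a finite set $Z\subset[0,1]^d$ with $|Z|\geq3$, and let $n\ge\max\{d,|Z|\}$. Let $L_p$ refer to the standard Gaussian measure on $\mathbb R^n$. For a suitable constant $c_p$, the formula
$$(\Gamma z)(\omega)=c_p\langle z,\omega\rangle$$
defines an isometric embedding $\Gamma:\ell_2^n\to L_p$.

Call a map $Z\to L_p$ *attainable* if it is a limit of maps $J\circ F$, where $F$ is a vector-valued network with $\beta_p(F)\le1$ and $J$ is an affine contraction from its output space $\ell_p^s$ to $L_p$. Put $\lambda=\min\{1,d^{1/p-1/2}\}$. Since $\lambda\|x\|_2\le\|x\|_p$, the map $x\mapsto\Gamma(\lambda x)$ is attainable.

**Claim.** If $\Gamma\circ g$ is attainable and $G$ is a fold, then $\Gamma\circ G\circ g$ is attainable.

*Proof of the Claim.* Translations preserve attainability. We may thus assume that $G$ folds onto $\{\langle w,\cdot\rangle\ge0\}$ for a unit vector $w$. Write $\bar\omega$ for the reflection of $\omega$ in $w^\perp$, and define
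$$(\mathcal Sy)(\omega)=\begin{cases}\max\{y(\omega),y(\bar\omega)\},&\langle w,\omega\rangle>0,\\ \min\{y(\omega),y(\bar\omega)\},&\langle w,\omega\rangle<0.\end{cases}$$
The map $\mathcal S$ is nonexpansive on $L_p$. In $\Gamma z$ it replaces the term $\langle z,w\rangle\langle w,\omega\rangle$ by $|\langle z,w\rangle|\langle w,\omega\rangle$. Hence $\mathcal S\circ\Gamma=\Gamma\circ G$.

Given $J\circ F$, partition the positive half-space into finitely many cells of positive measure, and add their reflections. Let $\Pi$ be the corresponding conditional expectation. It is a contraction of $L_p$. For a fine enough partition, it is as close as we wish to the identity on the finite set $J(F(Z))$.

Paired cells have equal measure. So there is an isometry $\iota$ from a finite-dimensional $\ell_p$ onto the range of $\Pi$ such that $\mathcal S\circ\iota=\iota\circ\Sigma$, where $\Sigma$ sorts pairs. The map
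$$\mathcal S\circ\Pi\circ J\circ F=\iota\circ\big(\Sigma\circ(\iota^{-1}\Pi J)\circ F\big)$$
has the required form, and the claim follows by taking limits. ∎

Let $f$ be 1-Lipschitz for the Euclidean norm, and let $0<\varepsilon<1$. Apply Proposition 4 to the points $\lambda x$ and the values $(1-\varepsilon)\lambda f(x)$, for $x\in Z$. By the Hahn–Banach theorem, $\ell\circ\Gamma^{-1}$ extends to an affine contraction $L_p\to\mathbb R$. By the Claim, $\lambda f|_Z$ is therefore a limit of networks with $\beta_p\le1$.

These networks are uniformly Lipschitz, so taking $Z$ to be a fine net gives uniform approximation on the cube. Thus budget $1/\lambda$ suffices for $f$. Finally, a function that is 1-Lipschitz for $\|\cdot\|_p$ has Euclidean Lipschitz constant at most $\max\{1,d^{1/p-1/2}\}$. ∎

## 6. Exponents close to 1

It remains to prove Theorem 3(2). This does not follow from Theorem 1 by continuity, because depth and width are unbounded. Moreover, for $p>1$ property (E3) requires $E^{1/p}$ to come from a subspace of a quotient of $L_p$ [8]. We build such a function for Example 1 and then repair (E2).

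Throughout, $1<p<2$ and $q=p/(p-1)$ is large. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $|\cdot|$ is the Euclidean norm.

We use the following source of (E3). If $L$ is linear with values in a Euclidean space, then $u\mapsto|Lu|^p$ satisfies (E3). Indeed, embed the space by $\Gamma$ and apply $W$ pointwise. Property (E3) passes to sums and integrals. It also passes to minima over the fibres of a linear map, as one sees by applying $W$ to the minimizers.

### 6.1. An almost submodular function

Let $P=\mathbb F_2^3$, and take $A$, $B$ and $\xi_1,\dots,\xi_7$ from Example 1 and Section 4. Put $\chi_k=1-2\xi_k$. Each set $\{\chi_k=\pm1\}$ has four points and meets both $A$ and $B$.

Let $V=\mathbf 1^\perp\subset\mathbb R^P$, identified with $\mathbb R^P/\mathbb R\mathbf 1$. We regard operators on $V$ as $P\times P$ matrices with zero row and column sums. Let $\mathcal V$ consist of the eight unit vectors $e_i$ and the seven vectors $\frac29\chi_k$. Define
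$$R(u)=\max\{\langle u,y\rangle:\ y\in V,\ |\langle v,y\rangle|\le1\text{ for all }v\in\mathcal V\}.$$
The vectors $e_i-e_j$ and $\mathbf 1_A-\mathbf 1_B$ are feasible, and $R(\xi_k)\le9/4$. Hence
$$R(u)\ge|u_i-u_j|,\qquad R(4\cdot\mathbf 1_A)-\sum_kR(\xi_k)\ge16-\frac{63}4=\frac14. \tag{6.1}$$

For $e^{-q/50}\le\tau\le e^{-q/100}$ and $y\in V$, put
$$\rho_v=\langle v,y\rangle,\qquad n_v=(\rho_v^2+\tau|y|^2)^{1/2},\qquad\Phi_\tau(y)=\frac1q\sum_{v\in\mathcal V}n_v^q.$$
Then define
$$E_\tau(u)=\max_{y\in V}\big(\langle u,y\rangle-\Phi_\tau(y)\big),\qquad \bar E=\frac{100}q\int_{e^{-q/50}}^{e^{-q/100}}E_\tau\,\frac{d\tau}\tau.$$

With $L_vy=(\langle v,y\rangle,\sqrt\tau\,y)$, duality gives
$$pE_\tau(u)=\min\Big\{\sum_v|\eta_v|^p:\ \sum_vL_v^T\eta_v=u\Big\}.$$
So $\bar E$ satisfies (E1) and (E3). The ratio of $(\sum_v n_v^q)^{1/q}$ to $\max_v|\rho_v|$ lies between 1 and $15^{1/q}\sqrt{1+8\tau}$. Therefore $E_\tau\to R$ as $p\to1$, uniformly in $\tau$ and on bounded sets.

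**Proposition 5.** *There is an absolute constant $C_0\geq1$ such that the following holds for large $q$, uniformly on $\{R(u)=1\}$.*

1. *$\partial_i\partial_j\bar E(u)\le C_0/q$ for all $i\ne j$.*
2. *Fix $\delta>0$. If $a,a'\in A$ are distinct and both $u_a$ and $u_{a'}$ are at distance at least $\delta$ from $[\min_Bu,\max_Bu]$, then $\partial_a\partial_{a'}\bar E(u)\le o(1/q)$. The same holds with $A$ and $B$ exchanged.*

*Proof.* Fix $\tau$, and let $y$ solve $\nabla\Phi_\tau(y)=u$. Since $\sum_v n_v^q=pE_\tau(u)\in[1/4,4]$, we have $n_v\le1+O(1/q)$ and $|y|\lesssim1$. Put
$$\lambda_v=(q-2)n_v^{q-4},\qquad\omega_v=n_v^{q-2}+\lambda_v\rho_v^2,\qquad\sigma=\tau\sum_v n_v^{q-2}\asymp\tau,\qquad\tilde v=\rho_vv+\tau y.$$
Differentiation gives $u=\sum_v n_v^{q-2}\tilde v$ and
$$M:=\nabla^2\Phi_\tau(y)=\sum_v n_v^{q-2}(vv^T+\tau I)+\sum_v\lambda_v\tilde v\tilde v^T=M_1+gy^T+y\tilde g^T,$$
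where
$$M_1=\sigma I+\sum_v\omega_vvv^T,\qquad g=\tau\sum_v\lambda_v\rho_vv,\qquad\mu=\tau^2\sum_v\lambda_v,\qquad\tilde g=g+\mu y.$$
The Hessian of $E_\tau$ at $u$ is $H=M^{-1}$. Put $S=M_1^{-1}$. Both $H$ and $S$ have norm $O(1/\tau)$, and
$$H=S-(Sg)(Hy)^T-(Sy)(H\tilde g)^T. \tag{6.2}$$

If $|\rho_v|\le0.9$, then $\omega_v,\lambda_v\lesssim q\,(0.91)^q\lesssim\tau^3$. It follows that for every $v$,
$$\omega_v\lesssim q,\qquad\lambda_v|\rho_v|\lesssim\omega_v+\tau^3,\qquad n_v^{q-2}|\rho_v|\lesssim\omega_v/q+\tau^3. \tag{6.3}$$

For $k\ne l$ we have $\frac29\|\chi_k\pm\chi_l\|_1=\frac{16}9<1.8$. So at most one of the vectors $\frac29\chi_k$ has $|\rho_v|>0.9$. Let $v_*=\frac29\chi$ be one of them with largest $|\rho_v|$, with its sign chosen so that $\rho_{v_*}\ge0$. Delete the other six from $M_1$, and call the result $M_0$. Then $S_0:=M_0^{-1}$ satisfies $S_0=S+O(\tau)$.

The quadratic form of $M_0$ is the energy of a current in a tree with leaves $P$ and two hubs, one for each sign of $\chi$. Leaf $i$ is joined to its hub by the resistance $D_i=\sigma+\omega_{e_i}$, and the hubs are joined by the resistance $(4/9)^2\omega_{v_*}$. Eliminating the hubs shows that $S_0$ is a graph Laplacian:
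$$(S_0z)_i=\sum_{j\neq i}w_{ij}(z_i-z_j),\qquad0\le w_{ij}\le1/r_{ij}. \tag{6.4}$$
Here $r_{ij}=(e_i-e_j)^TM_0(e_i-e_j)\gtrsim\tau$ is the effective resistance between $i$ and $j$. Set $\zeta=\tau S_0y$.

**Claim 1.** $H_{ij}\le O(|\zeta_i|+|\zeta_j|+\tau)$ for $i\ne j$.

*Proof of Claim 1.* For $v$ retained in $M_0$ we have $r_{ij}\ge\omega_v(v_i-v_j)^2$. By (6.4), $\omega_v|S_0v|\lesssim1$. Together with (6.3) and the bound on the deleted terms, this gives $|Sg|\lesssim\tau$.

The vector $z=H\tilde g$ satisfies
$$z=(1-\langle y,z\rangle)Sg+(\mu-\langle\tilde g,z\rangle)Sy.$$
Completing the square gives
$$\mu-\langle\tilde g,z\rangle=\min_{z'\in V}\sum_v\Big[n_v^{q-2}\big(\langle v,z'\rangle^2+\tau|z'|^2\big)+\lambda_v\big(\langle\tilde v,z'\rangle-\tau\big)^2\Big].$$
This is nonnegative. The choice $z'=\tau y$ bounds it by $\tau^2\sum_v[n_v^q+\lambda_v(n_v^2-1)^2]\lesssim\tau^2$. Thus $|z|\lesssim\tau(1+|z|)$, and so $|H\tilde g|\lesssim\tau$.

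Applying (6.2) to $y$ now gives $|(Hy)_j|\lesssim|(Sy)_j|+1$. Substitute these bounds into (6.2) and use $(S_0)_{ij}\le0$. ∎

For the next two claims we write $u=\nabla\Phi_\tau(y)$ in coordinates:
$$u_i=m_i+\psi(y_i)+O(\tau^3),\qquad m_i=c_0+c\chi(i). \tag{6.5}$$
Here $c_0$ is a constant, $c=\frac29n_{v_*}^{q-2}\rho_{v_*}\ge0$, and $\psi(t)=(t^2+\tau|y|^2)^{(q-2)/2}t+\sigma t$. Note that $\psi'\ge\sigma$ and $|\psi(y_i)|\lesssim D_i$.

**Claim 2.** With $\Delta_{ij}=|u_i-u_j|$, we have $|\zeta_i|\lesssim1/q+\sum_{j\neq i}\min\{\Delta_{ij}/\tau,\ \tau/\Delta_{ij}\}$.

*Proof of Claim 2.* By (6.5), $\Delta_{ij}\lesssim r_{ij}$, so $\tau w_{ij}|y_i-y_j|\lesssim\tau/\Delta_{ij}$. By (6.3) and (6.5), we also have
$$\sigma|y_i-y_j|\le|\psi(y_i)-\psi(y_j)|\lesssim\Delta_{ij}+r_{ij}/q+\tau^3.$$
Hence $\tau w_{ij}|y_i-y_j|\lesssim\Delta_{ij}/\tau+1/q$. Sum over $j$. ∎

**Claim 3.** If $a\in A$ and $u_a\ge\max_Bu+\delta$, then $|\zeta_a|=O_\delta(\tau)$.

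*Proof of Claim 3.* By (6.4), it suffices to bound $D_a$ below by a positive constant depending only on $\delta$. If $u_a-m_a\ge\delta/4$, this follows from (6.5). So assume $m_a>u_a-\delta/4$.

Suppose that $b\in B$ satisfies $m_b\ge m_a-\delta/4$. Then $\psi(y_b)\le-\delta/3$ by (6.5), and therefore
$$y_b\le-1+O_\delta(1/q). \tag{6.6}$$

If this applies to all $b\in B$, then $\sum_i y_i=0$ and $y_i\le1+O(1/q)$ force $y_a\ge1-O_\delta(1/q)$. Hence $D_a\ge y_a^{q-2}$ is bounded below as required.

Otherwise $\chi(a)=1$ and $c>\delta/8$. Then $\rho_{v_*}\ge1-O_\delta(1/q)$, that is,
$$\sum_{\chi(i)=1}y_i\ge\frac94-O_\delta(1/q).$$
One of the four points in this sum lies in $B$ and shares its hub with $a$, so it satisfies (6.6). The sum is therefore at most $2+O_\delta(1/q)$, which is a contradiction for large $q$. ∎

We have $\int_0^\infty\min\{\Delta/\tau,\tau/\Delta\}\,d\tau/\tau\le2$. Averaging Claims 1 and 2 over $\tau$ thus proves (1). Claim 3 also applies to $-u$, and with $A$ and $B$ exchanged. Together with Claim 1 and $\tau\le e^{-q/100}$, it proves (2). ∎

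### 6.2. Final step in the proof of Theorem 3(2)

Put $\varepsilon=1/3000$ and $\delta=\varepsilon/(10C_0)$. For distinct $a,a'\in A$ and distinct $b,b'\in B$, define
$$T_{aa'b}(u)=\Big|\Big(u_a-u_b+\delta(u_a-u_{a'}),\ \tfrac\delta q(u_a-u_{a'})\Big)\Big|^p,$$
$$U_{aa'bb'}(u)=\Big|\Big(u_a-u_{a'},\ u_b-u_{b'},\ \tfrac1q(u_a+u_{a'}-u_b-u_{b'})\Big)\Big|^p.$$
Include also the functions $T$ with $A$ and $B$ exchanged. There are then 96 functions $T$ and 36 distinct functions $U$. Set
$$E=\bar E+\frac\varepsilon\delta\sum T+\varepsilon\sum U+\Lambda\sum_{a\in A,\,b\in B}|u_a-u_b|^p,$$
with $\Lambda>0$ chosen below. This function satisfies (E1) and (E3).

**Claim.** For large $q$ there is $\Lambda$ for which $E$ satisfies (E2).

*Proof of the Claim.* Since $p>1$, the distributional second derivatives of $E$ are locally integrable. By mollification, it suffices to show that $\partial_i\partial_jE\le0$ almost everywhere for $i\ne j$. By homogeneity we may assume $R(u)=1$, so that all $|u_i-u_j|\le1$.

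If $L$ is linear, $\theta=Lu/|Lu|$, $\alpha=Le_a$ and $\alpha'=-Le_{a'}$, then
$$-\partial_a\partial_{a'}|Lu|^p=p|Lu|^{p-2}\big(\langle\alpha,\alpha'\rangle-(2-p)\langle\alpha,\theta\rangle\langle\alpha',\theta\rangle\big). \tag{6.7}$$

For $T_{aa'b}$, the angle between $\alpha$ and $\alpha'$ is at most $1/q$, and $|\alpha||\alpha'|\ge\delta$. The bracket in (6.7) is thus at least $\delta/(2q)$. If $|u_a-u_b|\le2\delta$, then $|Lu|\le4\delta$, and (6.7) is at least $1/(10q)$ for large $q$.

For $U_{aa'bb'}$, the bracket is at least $\max\{p-1,\theta_2^2\}-q^{-2}$, and $|Lu|\le2$. So (6.7) is always at least $1/(4q)$. If $|u_b-u_{b'}|\ge\delta$, it is at least $\delta^2/10$ for large $q$.

In particular, every added term contributes a nonpositive amount to $\partial_a\partial_{a'}E$. Let $I=[\min_Bu,\max_Bu]$. There are three cases.

**Case 1:** $I$ has length at least $\delta$. Some term $\varepsilon U$ contributes at most $-\varepsilon\delta^2/10$. For large $q$ this outweighs the bound $C_0/q$ of Proposition 5(1).

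**Case 2:** $I$ is shorter than $\delta$, and $u_a$ or $u_{a'}$ is within $\delta$ of $I$. Some term $(\varepsilon/\delta)T$ contributes at most $-\varepsilon/(10\delta q)=-C_0/q$, which again suffices.

**Case 3:** both $u_a$ and $u_{a'}$ are at distance at least $\delta$ from $I$. A term $\varepsilon U$ contributes at most $-\varepsilon/(4q)$, which outweighs the bound of Proposition 5(2).

Pairs within $B$ are treated in the same way.

Finally, fix $q$ and consider $a\in A$, $b\in B$. Every $T$ or $U$ involving both points is the $p$-th power of a Euclidean norm on the differences of its variables. Its second derivatives are therefore $O_q(|u_a-u_b|^{p-2})$. The same upper bound holds for $\partial_a\partial_b\bar E$, by Proposition 5(1). The last term of $E$ contributes $-\Lambda p(p-1)|u_a-u_b|^{p-2}$, so a large $\Lambda$ suffices. ∎

The points $\xi(i)$ are at mutual ℓₚ distance $4^{1/p}$. Hence $f=4^{1/p}\mathbf 1_A$ extends to a 1-Lipschitz function on $[0,1]^7$. Consider the difference $E(f)-\sum_kE(\xi_k)$.

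The terms multiplied by $\Lambda$ contribute exactly zero, because $|f_a-f_b|^p=4=\sum_k|\xi_k(a)-\xi_k(b)|^p$. As $p\to1$, each $T$ contributes at least $-4\delta-o(1)$ and each $U$ at least $-8-o(1)$, before weighting. By (6.1),
$$E(f)-\sum_kE(\xi_k)\ge\frac14-(96\cdot4+36\cdot8)\varepsilon-o(1)>0.$$
Proposition 1 and the continuity of $E$ give $\kappa_p(7)>1$ for all $p>1$ sufficiently close to 1. Monotonicity in $d$ and Theorem 1 complete the proof. ∎

## 7. Concluding remarks and future research

For ℓ₁ constraints, Theorem 1 determines the order of the loss in every dimension, and Theorem 2 gives its exact value on every finite data set. We have not determined the best constant in front of $\sqrt d$, nor whether universality holds for $2\le d\le6$.

The picture for other exponents is incomplete. Our proof gives no useful numerical value of $p_0$, and it does not decide universality for $p_0\le p<2$. It also gives no growth in $d$ for a fixed $p>1$, because the large coefficient $\Lambda$ pushes the resulting ratio towards 1. It would be interesting to know whether the upper bound $d^{1/p-1/2}$ has the correct order throughout $1<p<2$, as it does at both endpoints.
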